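# EXACT CONVERGENCE RATES OF PROJECTION METHODS WITH AND WITHOUT SELECTION FOR SEMI-ALGEBRAIC MULTIPLE-SETS SPLIT FEASIBILITY PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract:** In this paper, we compare the extended CQ algorithm, which selects the remotest sets, with simultaneous, cyclic and random projection methods on a given consistent multiple-sets split feasibility problem in $\mathbb R^n$. All relaxation parameters are bounded away from 0 and 2. For semi-algebraic sets, every trajectory of these methods (almost surely, in the random case) either converges at least linearly or has an error of exact order $k^{-1/(2\beta-2)}$. The rational number $\beta$ depends only on the limit point and the direction of approach. If the solution is unique and no linear error bound holds, the rate predicted by the best Hölder error bound is attained from asymptotically at least half of the nearby starting points. On sublinear trajectories with a common limiting direction, selection with the standard step size matches the best-weighted simultaneous method up to absolute constants. For arbitrary closed convex sets, its worst-case iteration count is optimal among all orders and weights, up to a logarithmic factor and a halving of the tolerance.

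**Key words:** *multiple-sets split feasibility problem, selection technique, exact convergence rate, error bound, semi-algebraic set*

**Mathematics Subject Classification:** *47J25, 65K05, 90C25, 14P10*

---

## 1 Introduction

Let $C_1,\dots,C_s\subset\mathbb R^n$ and $Q_1,\dots,Q_t\subset\mathbb R^m$ be closed convex sets, and let $A\in\mathbb R^{m\times n}$ be nonzero. The multiple-sets split feasibility problem (MSFP) asks for a point of

$$\mathcal S=\Big\{x\ \Big|\ x\in\bigcap_{i=1}^s C_i,\quad Ax\in\bigcap_{j=1}^tQ_j\Big\}.\tag{1.1}$$

It was introduced by Censor *et al.* [9] as a model for inverse problems. The case $s=t=1$ is solved by Byrne's CQ algorithm [8], and the case $A=I$ is the convex feasibility problem [1]. We always assume that $\mathcal S\ne\emptyset$, and we write $L=\|A\|^2$.

The simultaneous method of [9] averages the residuals of all the sets. Yao *et al.* [22] proposed to use only the remotest $C_i$ and the remotest $Q_j$. Gao, Li and Zhou [13] observed that both methods slow down near a solution, and therefore combined this selection with a CQ step. They gave a convergence theorem for $A$ of full column rank, and in all their experiments the resulting *extended CQ algorithm* needed the fewest iterations. Their work raises two questions. What is the true rate of such a method near a solution, and how much of it is due to selection?

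The general theory gives upper bounds. A linear error bound implies linear convergence [1]. Hölder error bounds, which hold for semi-algebraic sets, imply polynomial bounds, as shown by Borwein, Li and Yao [6] and by Borwein, Li and Tam [5]. Liu and Lourenço [15] treat general error bounds. Selection often has the better upper bound [17, 7]. However, Borodin and Kopecká [7] point out that this compares estimates and not the rates themselves, and they ask for a quantitative comparison.

Much less is known from below. Luke, Teboulle and Thao [16] show that error bounds are necessary for linear convergence. Exact sublinear rates have been computed for alternating projections between two special sets: in the plane by Bauschke *et al.* [3], and for a linear subspace and certain semi-algebraic sets by Ochiai, Sekiguchi and Waki [18]. For semidefinite feasibility with singularity degree $d$, Drusvyatskiy, Li and Wolkowicz [12] proved the bound $O(k^{-1/(2^{d+1}-2)})$. To our knowledge, it was known to be attained only for $d\le2$ [19].

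We measure infeasibility by the merit function $\varphi=\max_{1\le \ell\le s+t}\varphi_\ell$, where

$$\varphi_i(x)=\operatorname{dist}(x,C_i),\qquad \varphi_{s+j}(x)=L^{-1/2}\operatorname{dist}(Ax,Q_j).\tag{1.2}$$

In this paper, we study *fair* methods (Definition 2.4). They include the extended CQ algorithm and the simultaneous, cyclic and random methods, with relaxation bounded away from 0 and 2. For semi-algebraic sets we prove the following.

1. Every trajectory of a fair method converges to some $x^*\in\mathcal S$, either at least linearly or with error of exact order $k^{-1/(2\beta-2)}$. Here $\beta$ is the error bound exponent of $\varphi$ at $x^*$ in the direction of approach (Theorem 3.6). Trajectories that approach the same solution at an acute angle have the same exponent, whichever methods produced them (Corollary 3.7).
2. If the solution is unique and no linear error bound holds, each fair method attains the rate predicted by the best Hölder error bound from asymptotically at least half of the nearby starting points (Theorem 3.8). In particular, the bound of [12] is attained for every $d\geq 1$.
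3. On sublinear trajectories with a common limit and limiting direction, the extended CQ algorithm with step $1/L$ needs as many iterations as the best-weighted simultaneous method, up to absolute constants (Theorem 3.9).

For arbitrary closed convex sets, we also show that the worst-case iteration count of selection over a ball is optimal among all orders and weights, up to a logarithmic factor and a halving of the tolerance (Theorem 3.1).

For gradient flows of analytic functions, finite sets of characteristic exponents appear in the work of Kurdyka, Mostowski and Parusiński [14]. Our iterations need not be continuous or decrease any merit function, so we argue differently. We apply the Fejér inequality at points that are only nearly feasible, as is customary for loss bounds in online learning [10]. Such a point holds the iterates back for a long time. During that time a fair method must itself find a nearly feasible point, and this allows the argument to be repeated at every scale.

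Section 2 describes the algorithms and their basic inequalities. The rates are established in Section 3. Section 4 contains two examples, and Section 5 concludes.

## 2 The Projection Algorithms

In this section, we place the extended CQ algorithm and its competitors in one scheme. Let $P_\Omega$ be the projection onto a closed convex set $\Omega$, and put

$$g_i(x)=x-P_{C_i}(x),\qquad g_{s+j}(x)=L^{-1}A^T(I-P_{Q_j})Ax .$$

**Lemma 2.1.** *For every $\ell$ and all $x,z\in\mathbb R^n$:*

(1) *$\varphi_\ell$ is convex and 1-Lipschitz;*

(2) *$g_\ell$ is the gradient of $\frac12\varphi_\ell^2$, it is 1-Lipschitz, and $\|g_\ell(x)\|\le\varphi_\ell(x)$;*

(3) $\langle g_\ell(x),x-z\rangle\ge\varphi_\ell(x)\big(\varphi_\ell(x)-\varphi_\ell(z)\big)$.

*Proof.* Parts (1) and (2) are standard [2]. If $\varphi_\ell(x)>0$, then $g_\ell(x)=\varphi_\ell(x)\nabla\varphi_\ell(x)$, and (3) is the gradient inequality for $\varphi_\ell$. Otherwise both sides of (3) vanish. □

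We state the method of [13] without its stopping test.

---
**Algorithm 1** Extended CQ algorithm

**Initialization.** Choose $0<\gamma<2/L$ and $x_0$, and set $k=0$.

**Step 1.** Choose any $i_k$ maximizing $\operatorname{dist}(x_k,C_i)$ and any $j_k$ maximizing $\operatorname{dist}(Ax_k,Q_j)$.

**Step 2.** Set $x_{k+1}=P_{C_{i_k}}\big(x_k-\gamma A^T(I-P_{Q_{j_k}})Ax_k\big)$, increase $k$, and return to Step 1.

---
**Algorithm 2** General projection scheme

**Initialization.** Choose $1\le\omega<2$ and $x_0$, and set $k=0$.

**Step 1.** Choose, in any manner, weights $w_{k,\ell}\ge0$ with $|w_k|:=\sum_\ell w_{k,\ell}\le\omega$.

**Step 2.** Set $x_{k+1}=x_k-\sum_\ell w_{k,\ell}\,g_\ell(x_k)$, increase $k$, and return to Step 1.

---

Constant positive weights give the simultaneous method. A single nonzero weight per step gives the sequential methods. One iteration of Algorithm 1 consists of two steps of Algorithm 2 with $\omega=\max\{1,\gamma L\}$: first weight $\gamma L$ on $s+j_k$, then weight 1 on $i_k$. We use the constants

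$$a=\frac{\omega}{2-\omega}\ge1,\qquad b=(2-\gamma L)\min\{\gamma L,\tfrac12\}<1 .$$

The standard choices $\omega=1$ and $\gamma=1/L$ give $a=1$ and $b=1/2$.

**Lemma 2.2.** *For every $z\in\mathbb R^n$, Algorithm 2 satisfies*

$$\|x_{k+1}-z\|^2\le\|x_k-z\|^2-(2-|w_k|)\sum_\ell w_{k,\ell}\varphi_\ell(x_k)^2+2\varphi(z)\sum_\ell w_{k,\ell}\varphi_\ell(x_k).\tag{2.1}$$

*Consequently,*

$$\|x_j-z\|^2\le\|x_k-z\|^2+a(j-k)\varphi(z)^2,\qquad j\ge k.\tag{2.2}$$

*Proof.* By Lemma 2.1(2) and Cauchy's inequality,

$$\|x_{k+1}-x_k\|^2\le|w_k|\sum_\ell w_{k,\ell}\varphi_\ell(x_k)^2.\tag{2.3}$$

Expanding $\|x_{k+1}-z\|^2$ and using Lemma 2.1(3) gives (2.1). For every real $y$ we have $-(2-|w_k|)y^2+2y\varphi(z)\le\varphi(z)^2/(2-|w_k|)$. Hence the last two terms of (2.1) add up to at most $a\varphi(z)^2$, which proves (2.2). □

**Lemma 2.3.** *The iterates of Algorithm 1 satisfy*

$$\|x_{k+1}-z\|^2\le\|x_k-z\|^2-b\,\varphi(x_k)^2,\qquad z\in\mathcal S,\tag{2.4}$$

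$$\|x_{k+1}-z\|^2\le\|x_k-z\|^2-\frac b2\varphi(x_k)^2+\frac2b\varphi(z)^2,\qquad z\in\mathbb R^n.\tag{2.5}$$

*Proof.* Put $\sigma=\gamma L$, $y=x_k-\sigma g_{s+j_k}(x_k)$, $q=\varphi_{s+j_k}(x_k)$ and $d=\varphi_{i_k}(y)$. Since $\|y-x_k\|\le\sigma q$, the selection rule gives

$$\varphi(x_k)\le h:=\max\{q,\ \sigma q+d\}.$$

Two applications of (2.1) yield

$$\|x_{k+1}-z\|^2\le\|x_k-z\|^2-G+2h\varphi(z),\qquad G=\sigma(2-\sigma)q^2+d^2 .$$

Clearly $G\ge bq^2$, and Cauchy's inequality gives $(\sigma q+d)^2\le2G/(2-\sigma)$. Thus $G\ge bh^2$. This proves (2.4). Inequality (2.5) follows from $2h\varphi(z)\le\frac b2h^2+\frac2b\varphi(z)^2$. □

The next definition asks that a nearly remotest set be attended to with positive frequency.

**Definition 2.4.** A sequence generated by Algorithm 2 is *fair* if there are an integer $p\ge1$, a number $\delta>0$ and indices $k_1<k_2<\cdots$ such that:

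- $k_{i+1}\ge k_i+p$ for all $i$, and $k_i/i$ has a finite limit $\mu$;
- for each $i$, some $\ell$ with $\varphi_\ell(x_{k_i})\ge\delta\varphi(x_{k_i})$ has weight at least $\delta$ in one of the steps $k_i,\dots,k_i+p-1$.

We call $(\omega,p,\delta,\{k_i\})$ the *fairness data*.

Algorithm 1, with its intermediate points inserted, is fair with $p=2$ and $k_i=2i$. The simultaneous method is fair with $p=1$, and the cyclic method is fair with $p=s+t$. Suppose finally that each step puts a fixed weight on one index, drawn independently from a fixed distribution of full support. Divide the steps into blocks of length $s+t$, and let the $k_i$ be the starts of the blocks that contain every index. By the strong law of large numbers, the sequence is almost surely fair. In all four cases the data do not depend on $x_0$.

Below, linear convergence means that the error is $O(\rho^k)$ for some $\rho<1$.

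**Lemma 2.5.** *A fair sequence has the following properties.*

(1) *There is $c_0=c_0(\omega,p,\delta)>0$ such that $\|x_{k_{i+1}}-z\|^2\le\|x_{k_i}-z\|^2-c_0\varphi(x_{k_i})^2$ for all $z\in\mathcal S$.*

(2) *It converges to some $x^*\in\mathcal S$. The error $\|x_k-x^*\|$ is nonincreasing and is at most $2\operatorname{dist}(x_k,\mathcal S)$.*

(3) *Let $0<\varepsilon<1$, and let $y$ exceed a threshold depending only on $\varepsilon$ and the data. Then, for any $k\geq0$, every interval of length at least $\varepsilon y$ in $[k,y]$ contains an index $k'\in\{k_i\}$ with*

$$\varphi(x_{k'})^2\le\frac{2\mu}{c_0\,\varepsilon y}\,\|x_k-x^*\|^2 .$$

(4) *Suppose that $\varphi(x_k)\ge c\|x_k-x^*\|^\beta$ for all $k\ge\bar k$, where $c>0$. If $\beta=1$, the convergence is linear. If $\beta>1$, then $\|x_k-x^*\|\le Mk^{-1/(2\beta-2)}$ for all $k\ge1$, where $M$ depends only on $c,\beta,\bar k$, the data and a bound on $\|x_0-x^*\|$.*

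*Proof.* (1) Put $\Delta=\|x_{k_i}-z\|^2-\|x_{k_{i+1}}-z\|^2$. Let $\ell$ be as in Definition 2.4, and let $j$ be the step in which it has weight at least $\delta$. By (2.1) and (2.3),

$$\varphi_\ell(x_j)^2\le\frac{\Delta}{(2-\omega)\delta},\qquad\|x_j-x_{k_i}\|^2\le pa\Delta .$$

The claim follows from $\delta\varphi(x_{k_i})\le\varphi_\ell(x_j)+\|x_j-x_{k_i}\|$.

(2) By (2.2), $\|x_k-z\|$ is nonincreasing for each $z\in\mathcal S$. By (1), $\varphi(x_{k_i})\to0$. So some cluster point $x^*$ lies in $\mathcal S$, and the whole sequence converges to it. For $z=P_{\mathcal S}(x_k)$ we have $\|x^*-z\|\le\|x_k-z\|$, which gives the last assertion.

(3) The number of indices $k_i\le y$ is $y/\mu+o(y)$. For large $y$, the interval therefore contains at least $\varepsilon y/(2\mu)$ of them. By (1), the corresponding values $\varphi(x_{k_i})^2$ sum to at most $\|x_k-x^*\|^2/c_0$.

(4) For $k_i\ge\bar k$, the numbers $e_i=\|x_{k_i}-x^*\|^2$ satisfy $e_{i+1}\le e_i-c_0c^2e_i^\beta$. If $\beta=1$, they decay geometrically. If $\beta>1$, convexity gives $e_{i+1}^{1-\beta}\ge e_i^{1-\beta}+(\beta-1)c_0c^2$ as long as $e_{i+1}>0$. Monotonicity of the error and $k_i=O(i)$ complete the proof. □

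In particular, Algorithm 1 converges without any rank condition on $A$.

## 3 Convergence Rate Analysis

In this section, we first compare the methods in the worst case over starting points, and then along individual trajectories.

Fix a closed ball $B$ of radius $R$ centered at a solution. Let $N(\varepsilon)$ be the least number of iterations after which every run of Algorithm 1 started in $B$ is within distance $\varepsilon$ of $\mathcal S$. Let $K(\varepsilon)$ be the least number of steps in which every $x_0\in B$ can be brought within distance $\varepsilon$ of $\mathcal S$ by Algorithm 2. The weights may be chosen separately for each $x_0$, with full knowledge of the problem. Both numbers are finite, by (2.4) and compactness.

**Theorem 3.1.** *For arbitrary closed convex sets and every $\varepsilon>0$,*

$$\operatorname{dist}(x,\mathcal S)\le\varepsilon+\sqrt{aK(\varepsilon)}\;\varphi(x),\qquad x\in B,\tag{3.1}$$

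*and*

$$N(\varepsilon)\le\frac{7a}{b}\sum_{j\ge0}K(2^{j-1}\varepsilon).\tag{3.2}$$

*Proof.* Inequality (2.2) with $z=x_0=x$ shows that $K$ steps move $x$ by at most $\sqrt{aK}\varphi(x)$. This proves (3.1).

A run of Algorithm 1 stays in $B$. By (2.4), the distances $d_k=\operatorname{dist}(x_k,\mathcal S)$ satisfy $d_{k+1}^2\le d_k^2-b\varphi(x_k)^2$. Put $K_j=K(2^{j-1}\varepsilon)$. If $2^j\varepsilon<d_k\le2^{j+1}\varepsilon$, then $K_j\ge1$, and (3.1) gives $d_k/2\le\sqrt{aK_j}\,\varphi(x_k)$. Hence

$$d_{k+1}^2\le\Big(1-\frac b{4aK_j}\Big)d_k^2 .$$

The number of such $k$ is thus at most $1+(4\ln4)aK_j/b\le7aK_j/b$. Summing over $j$ gives (3.2). □

For $\varepsilon<R$, the sum in (3.2) is at most $\lceil\log_2(2R/\varepsilon)\rceil K(\varepsilon/2)$. The logarithm cannot be removed in general: in an example in [7], two suitable projections solve the problem, while remotest projections converge only linearly. It does disappear for polynomial bounds, since $K(\varepsilon)=O(\varepsilon^{-q})$ with $q>0$ implies $N(\varepsilon)=O(\varepsilon^{-q})$.

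In Theorem 3.1 the worst starting point may change with $\varepsilon$, so it gives no lower bound along a fixed trajectory. **For the rest of this section, all $C_i$ and $Q_j$ are semi-algebraic**, that is, described by finitely many polynomial inequalities and Boolean operations. Balls, boxes, polyhedra and spectrahedra are examples.

For $x^*\in\mathcal S$, a unit vector $u$, $0<\eta<1$ and $r>0$, put

$$\Phi_{u,\eta}(r)=\min\{\varphi(x^*+rv)\mid\|v-u\|\le\eta\}.$$

**Lemma 3.2.** *There is a finite set $\mathcal B\subset\mathbb Q\cap[1,\infty)$, depending only on the MSFP, with the following property. For all $x^*,u,\eta$, either $\Phi_{u,\eta}(r)=0$ for all small $r$, or $\Phi_{u,\eta}(r)\sim cr^\beta$ as $r\downarrow0$, with $c>0$ and $\beta\in\mathcal B$.*

*Proof.* By the Tarski–Seidenberg theorem, $\Phi$ is semi-algebraic jointly in $(x^*,u,\eta,r)$. A semi-algebraic function of one variable either vanishes for all small $r>0$ or is asymptotic to $cr^\beta$ with $c\neq0$ and $\beta\in\mathbb Q$ [11]. Here $\beta\ge1$, because $0\le\Phi_{u,\eta}(r)\le r$.

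Finiteness is also standard, and we recall the argument. The graph of $\Phi$ is described by sign conditions on finitely many polynomials. Fix $(x^*,u,\eta)$, and let $P(r,y)$ be the product of those that do not become identically zero. The graph of $\Phi_{u,\eta}$ has empty interior, so $P(r,\Phi_{u,\eta}(r))=0$. Two distinct monomials $r^iy^j$ of $P$ must then have the same value of $i+j\beta$. The degree of $P$ is bounded independently of $(x^*,u,\eta)$, which leaves finitely many choices of $\beta$. □

Denote the exponent in Lemma 3.2 by $\beta_\eta(u)$, with $\beta_\eta(u)=\infty$ in the vanishing case. It is nondecreasing in $\eta$ and takes finitely many values, so it is constant for small $\eta$. We call this constant the *directional exponent* $\beta(x^*,u)$. When finite, it is the least $\beta$ for which an error bound $\varphi(x)\ge c\|x-x^*\|^\beta$ holds near $x^*$ in some cone around $u$. For real $\beta\ge1$, put

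$$D_\beta=\{u\mid\|u\|=1,\ \beta(x^*,u)\ge\beta\}.$$

In the next three lemmas and in all proofs, we translate so that $x^*=0$.

**Lemma 3.3.** *The set $D_\beta$ is compact, and the following hold.*

(1) *If $U$ is a compact set of unit vectors with $\beta(0,u)\le\beta$ on $U$, there are $c,\eta,r_0>0$ such that $\varphi(rv)\ge cr^\beta$ whenever $0<r\le r_0$ and $\operatorname{dist}(v,U)\le\eta$.*

(2) *For each $\eta\in(0,1)$ there are $M,r_0>0$ such that, for all $v\in D_\beta$ and $0<r\le r_0$, some $z$ satisfies $\|z-rv\|\le\eta r$ and $\varphi(z)\le Mr^\beta$.*

(3) *For all $M,\eta>0$ there is $r_0>0$ such that, if $0<\|x\|\le r_0$ and $\varphi(x)\le M\|x\|^\beta$, then $x/\|x\|$ is within distance $\eta$ of a point of $D_\beta$.*

*Proof.* If $v\in D_\beta$ and $\|v-u\|\le\eta/2$, then $\beta_\eta(u)\ge\beta_{\eta/2}(v)\ge\beta$. Hence $D_\beta$ is closed.

For (1), cover $U$ by finitely many open balls whose centers $u\in U$ and radii $\eta_u$ satisfy $\beta_{\eta_u}(u)=\beta(0,u)$. Their union contains a neighborhood of $U$.

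For (2), take a finite $\eta/2$-net in $D_\beta$. Each of its points $u$ satisfies $\Phi_{u,\eta/2}(r)=O(r^\beta)$. Let $z$ be a point at which this minimum is attained, for the net point nearest to $v$.

If (3) fails, there are $y_j\to0$ with $\varphi(y_j)\le M\|y_j\|^\beta$ and $y_j/\|y_j\|\to u\notin D_\beta$. For every $\eta'$ and all large $j$, we get $\Phi_{u,\eta'}(\|y_j\|)\le M\|y_j\|^\beta$. By Lemma 3.2, $\beta_{\eta'}(u)\ge\beta$ for every $\eta'$, a contradiction. □

The next lemma shows that a direction with a large exponent delays every iterate that makes an acute angle with it.

**Lemma 3.4.** *Let $\beta>1$ and $0<\theta\le1/2$. There are $\tau,r_0>0$, independent of the weights and of $x_0$, with the following property. If an iterate of Algorithm 2 satisfies*

$$0<r:=\|x_k\|\le r_0\quad\text{and}\quad\langle x_k,v\rangle\ge\theta r\ \text{ for some }v\in D_\beta,\tag{3.3}$$

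*then $\|x_j\|\ge\theta r/5$ for $k\le j\le k+\tau r^{2-2\beta}$.*

*Proof.* Apply Lemma 3.3(2) with $\eta=\theta/8$ and radius $r/\theta$. This gives $z$ with $\|z-(r/\theta)v\|\le r/8$ and $\varphi(z)\le M_1r^\beta$, where $M_1$ is independent of $v$ and $r$. Then $\|z\|\le9r/(8\theta)$ and

$$2\langle x_k,z\rangle-\|x_k\|^2\ge\tfrac34r^2 .$$

Put $\tau=1/(4aM_1^2)$. For the stated $j$, inequality (2.2) gives

$$2\langle x_j,z\rangle-\|x_j\|^2\ge\tfrac34r^2-a(j-k)M_1^2r^{2\beta}\ge\tfrac12r^2 .$$

Hence $\|x_j\|\ge r^2/(4\|z\|)\ge\theta r/5$. □

For a fair sequence, the delay renews itself.

**Lemma 3.5.** *Let $\beta>1$, $\nu=1/(2\beta-2)$, $0<\theta\le1/2$ and $M>0$, and fix fairness data. There is $r_0>0$ with the following property. If a fair sequence with these data satisfies $\|x_j\|\le Mj^{-\nu}$ for all $j\ge1$, and satisfies (3.3) for one index $k\ge0$, then*

$$\liminf_{j\to\infty}j^\nu\|x_j\|>0 .$$

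*Proof.* Start with $\tau$ and $r_0$ from Lemma 3.4. We will decrease $r_0$ twice, independently of the sequence. Call an index $k$ *slow* if it satisfies (3.3).

Let $k$ be slow, and put $r=\|x_k\|$ and $J=\tau r^{2-2\beta}$. The assumed upper bound gives $k\le(M/r)^{2\beta-2}$. Hence

$$k+J\le\Lambda J,\qquad\Lambda:=1+M^{2\beta-2}/\tau .$$

If $r_0$ is small enough, Lemma 2.5(3) applies with $y=\Lambda J$ and $\varepsilon=1/(2\Lambda)$. It gives $k'\in[k+J/2,\,k+J]$ with

$$\varphi(x_{k'})^2\le\frac{4\mu r^2}{c_0J}=\frac{4\mu}{c_0\tau}\,r^{2\beta}.$$

By Lemma 3.4, $\theta r/5\le\|x_{k'}\|\le r$. Therefore $\varphi(x_{k'})\le M_2\|x_{k'}\|^\beta$, with $M_2$ independent of $k$ and $r_0$. Decrease $r_0$ so that Lemma 3.3(3) holds with $M_2$ and $\eta=1$. Then some $v'\in D_\beta$ satisfies $\langle x_{k'},v'\rangle\ge\frac12\|x_{k'}\|$. Thus $k'$ is slow.

By induction there are slow indices $n_0<n_1<\cdots$ with

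$$n_{i+1}\ge\frac\tau2\|x_{n_i}\|^{2-2\beta},\qquad\|x_{n_{i+1}}\|\ge\frac\theta5\|x_{n_i}\| .$$

For $n_{i+1}\le j\le n_{i+2}$, monotonicity of the error gives

$$\|x_j\|\ge\Big(\frac\theta5\Big)^2\|x_{n_i}\|\ge\Big(\frac\theta5\Big)^2\Big(\frac{\tau}{2j}\Big)^{\nu}.$$

This completes the proof. □

A sequence that reaches its limit remains there. For any other sequence with limit $x^*$, a *direction of approach* is a cluster point of $(x_k-x^*)/\|x_k-x^*\|$. We can now prove the main result.

**Theorem 3.6.** *Let the sets be semi-algebraic, and let $\{x_k\}$ be a fair sequence that never reaches its limit $x^*$. Then $\beta(x^*,u)$ has the same value $\beta\in\mathcal B$ for all directions of approach $u$. If $\beta=1$, the convergence is linear. If $\beta>1$, there are $c,M>0$ such that*

$$c\,k^{-1/(2\beta-2)}\le\|x_k-x^*\|\le M\,k^{-1/(2\beta-2)},\qquad k\ge1.\tag{3.4}$$

*Moreover, $\langle u,v\rangle\le0$ for every direction of approach $u$ and every unit vector $v$ with $\beta(x^*,v)>\beta$.*

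*Proof.* Let $U$ be the compact set of directions of approach, and put $r_k=\|x_k\|$.

*Upper bound.* Let $u\in U$. For infinitely many $k$ we have $\|x_k-r_ku\|<r_k/4$. Since $\operatorname{dist}(x_k,\mathcal S)\ge r_k/2$, it follows that $\Phi_{u,1/4}(r_k)>0$ for these $k$. Hence $\beta(0,u)<\infty$. Define

$$\beta=\max_{u\in U}\beta(0,u)\in\mathcal B .$$

Since $\operatorname{dist}(x_k/r_k,U)\to0$, Lemma 3.3(1) gives $\varphi(x_k)\ge c\,r_k^\beta$ for large $k$. Lemma 2.5(4) now yields linear convergence if $\beta=1$, and the upper bound in (3.4) if $\beta>1$.

*Lower bound.* Let $\beta>1$, and choose $v\in U\cap D_\beta$. Then $\langle x_k,v\rangle\ge r_k/2$ for arbitrarily large $k$. Lemma 3.5 gives the lower bound in (3.4).

*Constancy of the exponent.* We must show that $U\subset D_\beta$. This is trivial for $\beta=1$, so let $\beta>1$. Fix $\eta\in(0,1)$, and let $M_\eta$ be the constant in Lemma 3.3(2). Choose $\varepsilon\in(0,1/2)$ with

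$$2a\varepsilon M_\eta^2M^{2\beta-2}\le5\eta^2 .$$

For large $k$, Lemma 2.5(3) and (3.4) give an index $k'\in\{k_i\}\cap[(1-\varepsilon)k,k]$ with

$$\varphi(x_{k'})^2=O\big(k^{-1-1/(\beta-1)}\big)=O\big(r_{k'}^{2\beta}\big).\tag{3.5}$$

Put $r=r_{k'}$. By parts (3) and (2) of Lemma 3.3, for large $k$ there are $v\in D_\beta$ and $z$ with

$$\|x_{k'}-rv\|\le\eta r,\qquad\|z-rv\|\le\eta r,\qquad\varphi(z)\le M_\eta r^\beta .$$

Since $kr^{2\beta-2}\le2M^{2\beta-2}$, inequality (2.2) gives

$$\|x_k-z\|^2\le4\eta^2r^2+a\varepsilon kM_\eta^2r^{2\beta}\le9\eta^2r^2 .$$

Hence $\|x_k-rv\|\le4\eta r$, and so $\|x_k/r_k-v\|\le8\eta r/r_k$. By (3.4) and $k'\ge k/2$, the ratio $r/r_k$ is bounded independently of $k$ and $\eta$. As $\eta$ is arbitrary and $D_\beta$ is closed, $U\subset D_\beta$.

*Angles.* Suppose that $u\in U$, $\beta(0,v)>\beta$ and $\langle u,v\rangle>0$. Choose a finite $\beta'$ with $\beta<\beta'\le\beta(0,v)$. For some $\theta>0$, condition (3.3) holds with $\beta'$ in place of $\beta$ for infinitely many $k$. For these $k$, put $j=k+\lfloor\tau r_k^{2-2\beta'}\rfloor$. Lemma 3.4 gives

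$$r_j\ge\frac\theta5r_k\ge\frac\theta5\Big(\frac\tau j\Big)^{1/(2\beta'-2)}.$$

This contradicts the upper bound already proved. □

**Corollary 3.7.** *Let the sets be semi-algebraic, and let two fair sequences, possibly from different methods, converge to $x^*$ without reaching it. If they have directions of approach $u,u'$ with $\langle u,u'\rangle>0$, then they have the same exponent $\beta$. At most $2n$ exponents occur among all fair sequences converging to $x^*$.*

*Proof.* If the exponents differ, the last assertion of Theorem 3.6 gives $\langle u,u'\rangle\le0$. At most $2n$ unit vectors in $\mathbb R^n$ can have pairwise nonpositive inner products [20]. □

When the solution is unique, the largest exponent is always attained.

**Theorem 3.8.** *Let the sets be semi-algebraic, let $\mathcal S=\{x^*\}$, and put $\beta_*=\max_{\|u\|=1}\beta(x^*,u)$. Then $\beta_*$ is the least $\beta$ for which $\varphi(x)\ge c\|x-x^*\|^\beta$ holds near $x^*$ with some $c>0$.*

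*Suppose that $\beta_*>1$. Fix $v\in D_{\beta_*}$, $\theta\in(0,1/2]$ and fairness data. Then there is $r_0>0$ such that every fair sequence with these data and with*

$$0<\|x_0-x^*\|\le r_0,\qquad\langle x_0-x^*,v\rangle\ge\theta\|x_0-x^*\|$$

*satisfies (3.4) with $\beta=\beta_*$.*

*Proof.* By uniqueness, all $\Phi_{u,\eta}(r)$ are positive, so $\beta_*<\infty$. Lemma 3.3(1), applied to the whole sphere, gives the error bound with exponent $\beta_*$ on a ball around 0. Conversely, an error bound with exponent $\beta$ gives $\Phi_{u,1/2}(r)\ge c(r/2)^\beta$ for small $r$. Hence $\beta\ge\beta_*$.

Sequences starting in that ball remain in it. Lemma 2.5(4) therefore gives the upper bound in (3.4), with one constant $M$ for all of them. Lemma 3.5 with $k=0$ gives the lower bound. □

Let $\theta\downarrow0$. We see that, for fixed fairness data, the starting points with exact order $k^{-1/(2\beta_*-2)}$ contain a set of lower density at least $1/2$ at $x^*$. If $D_{\beta_*}$ contains two opposite vectors, the density is 1.

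Selection can thus change the exponent only by changing the limit or the direction of approach. It remains to compare the constants along a common direction.

Fix $x^*$ and $u$ with $1<\beta=\beta(x^*,u)<\infty$. For positive weights $w$ with sum 1, put $\varphi_w=(\sum_\ell w_\ell\varphi_\ell^2)^{1/2}$. This function is semi-algebraic, and $(\min_\ell w_\ell)^{1/2}\varphi\le\varphi_w\le\varphi$. For $\psi=\varphi$ or $\psi=\varphi_w$ and small $\eta$, the limit

$$c_\psi(\eta)=\lim_{r\downarrow0}r^{-\beta}\min_{\|v-u\|\le\eta}\psi(x^*+rv)$$

therefore exists and is positive. It does not decrease as $\eta\downarrow0$. Define

$$\kappa_\psi=\lim_{\eta\downarrow0}c_\psi(\eta),\qquad T_\psi(\varepsilon)=\frac{\varepsilon^{2-2\beta}}{2\beta(\beta-1)\kappa_\psi^2}.$$

**Theorem 3.9.** *Let the sets be semi-algebraic, and let $\{x_k\}$ be a fair sequence or the sequence of iterates of Algorithm 1. Suppose that it never reaches its limit $x^*$, that $(x_k-x^*)/\|x_k-x^*\|\to u$, and that $\beta=\beta(x^*,u)>1$. Let $T(\varepsilon)$ be the first index with $\|x_k-x^*\|\le\varepsilon$. Then $\kappa_\varphi<\infty$, and the following hold as $\varepsilon\downarrow0$.*

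(1) *For a fair sequence, $\liminf T/T_\varphi\ge1/(ea)$.*

(2) *For the iterates of Algorithm 1,*

$$\frac1{2ea}\le\liminf\frac T{T_\varphi}\le\limsup\frac T{T_\varphi}\le\frac{16}{3b}\ln\frac4b .$$

(3) *For the simultaneous method with positive weights $w$ of sum 1, $T/T_{\varphi_w}\to1$.*

*Furthermore, $T_\varphi=\inf_wT_{\varphi_w}$.*

*Proof.* The definition of $\kappa_\psi$ gives

$$\liminf_k\psi(x_k)/\|x_k\|^\beta\ge\kappa_\psi .\tag{3.6}$$

Together with (3.5), this shows that $\kappa_\psi\le\kappa_\varphi<\infty$. Letting $\eta$ tend to zero sufficiently slowly with $r$, we also obtain points

$$z(r)=r(u+o(1))\quad\text{with}\quad\psi(z(r))\le(\kappa_\psi+o(1))r^\beta .\tag{3.7}$$

Since $\varphi$ is Lipschitz, (3.7) implies $\varphi(x_k)=o(\|x_k\|)$. By (2.2) with $z=x_k$, we get $\|x_{k+1}-x_k\|=o(\|x_k\|)$. Hence $x_{T(r)}=r(u+o(1))$ as $r\downarrow0$.

Suppose now that, for some constants $\alpha\ge\alpha'\ge0$ with $\alpha>0$, and for all $k$ and $z$,

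$$\|x_{k+1}-z\|^2\le\|x_k-z\|^2+\alpha\psi(z)^2-\alpha'\min\{\psi(x_k),\psi(x_{k+1})\}^2.\tag{3.8}$$

Put $F(\lambda)=2\beta(\lambda-1)/(\alpha\lambda^{2\beta}-\alpha')$ for $\lambda>0$. We claim that

$$\liminf\frac T{T_\psi}\ge F(\lambda)\ \text{ if }\lambda>1,\qquad\limsup\frac T{T_\psi}\le F(\lambda)\ \text{ if }\alpha\lambda^{2\beta}<\alpha'.\tag{3.9}$$

Fix $\theta<1$ close to 1, and sum (3.8) over $T(r)\le k<T(\theta r)$ with $z=z(\lambda r)$. By (3.6) and (3.7),

$$(1-\theta)(2\lambda-1-\theta)+o(1)\le\big(T(\theta r)-T(r)\big)\big(\alpha\lambda^{2\beta}-\alpha'\theta^{2\beta}+o(1)\big)\kappa_\psi^2r^{2\beta-2}.$$

The numbers $2\lambda-1-\theta$ and $\alpha\lambda^{2\beta}-\alpha'\theta^{2\beta}$ are both positive in the first case of (3.9), and both negative in the second. Thus $T(\theta r)-T(r)$ is bounded below in the first case, and above in the second, by

$$\left(\frac{(1-\theta)(2\lambda-1-\theta)}{\kappa_\psi^2(\alpha\lambda^{2\beta}-\alpha'\theta^{2\beta})}+o(1)\right)r^{2-2\beta}.$$

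Sum these bounds over $r=\varepsilon\theta^{-i}$, $i\ge1$, up to a small fixed radius. The remaining part of $T(\varepsilon)$ is bounded. Let $\varepsilon\downarrow0$, then let the fixed radius tend to 0, and finally let $\theta\uparrow1$. Since $(1-\theta)\sum_{i\ge1}\theta^{(2\beta-2)i}\to1/(2\beta-2)$, we obtain (3.9).

For (1), inequality (2.2) gives (3.8) with $\psi=\varphi$, $\alpha=a$ and $\alpha'=0$. The choice $\lambda=1+1/(2\beta)$ gives $F(\lambda)\ge1/(ea)$. The lower bound in (2) follows in the same way with $\alpha=2a$.

For the upper bound in (2), inequality (2.5) gives (3.8) with $\alpha=2/b$ and $\alpha'=b/2$. Take $\lambda=(b/4)^{1/\beta}$. Then $\alpha'-\alpha\lambda^{2\beta}=3b/8$ and $\beta(1-\lambda)\le\ln(4/b)$, as required.

In (3), the iteration is $x_{k+1}=x_k-\nabla f(x_k)$, where $f=\frac12\varphi_w^2$ is convex with 1-Lipschitz gradient. Convexity and the descent inequality $\|\nabla f(x_k)\|^2\le2f(x_k)-2f(x_{k+1})$ give

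$$\|x_{k+1}-z\|^2\le\|x_k-z\|^2+\varphi_w(z)^2-\varphi_w(x_{k+1})^2 .$$

So (3.8) holds with $\psi=\varphi_w$ and $\alpha=\alpha'=1$. Now $F(\lambda)\to1$ as $\lambda\to1$ from either side, which proves (3).

Finally, fix a small $\eta$ and a sequence $r_j\downarrow0$. By the minimax theorem, there are probability vectors $w^j$ with

$$\min_{\|v-u\|\le\eta}\sum_\ell w^j_\ell\varphi_\ell(r_jv)^2=\Phi_{u,\eta}(r_j)^2 .$$

Pass to a subsequence with $w^j\to\bar w$. For $0<\vartheta<1$, put $w_\ell=(1-\vartheta)\bar w_\ell+\vartheta/(s+t)$. Then $w\ge(1-\vartheta)w^j$ for large $j$, and so

$$\kappa_{\varphi_w}^2\ge c_{\varphi_w}(\eta)^2\ge(1-\vartheta)c_\varphi(\eta)^2 .$$

Hence $\sup_w\kappa_{\varphi_w}=\kappa_\varphi$, which is the last assertion. □

For $\gamma=1/L$, the iteration count of Algorithm 1 in Theorem 3.9 eventually lies between $T_\varphi/6$ and $23\,T_\varphi$. These constants do not depend on the dimension, the sets, their number or $\beta$. Up to these constants, the gain of selection over simultaneous weights $w$ along the same direction is $\kappa_\varphi^2/\kappa_{\varphi_w}^2$. For equal weights this number lies between 1 and $s+t$.

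## 4 Examples

This section applies the results to two problems. In both, $A=I$, $t=1$ and $Q_1$ is the whole space, so Algorithm 1 projects onto the remotest $C_i$.

### 4.1 Example 1

We show that selection can turn linear convergence into sublinear convergence on an open set of starting points. In the plane with coordinates $(\xi,\zeta)$, write $\xi_+=\max\{\xi,0\}$ and let

$$C_1=\{\zeta\le0\},\qquad C_2=\{\zeta\ge\xi_+^2\},\qquad C_3=\{\xi+\zeta\ge0\}.$$

Then $\mathcal S=\{0\}$. Since $\varphi\ge\max\{|\zeta|,-(\xi+\zeta)/\sqrt2\}$, every direction except $v=(1,0)$ has exponent 1. The inequalities $\varphi(\xi,0)\le\xi^2$ for $\xi>0$ and $(\xi-\varphi)_+^2\le2\varphi$ give $\beta(0,v)=2$. Consider starting points in the open sector

$$W=\{\xi<0,\ (1+\sqrt2)\xi<\zeta<\xi\}.$$

On the region $\{\xi\le0,\ \xi+\zeta\le0\}$, the simultaneous method with weight $1/3$ on each $C_i$ is the linear map

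$$I-\frac16\begin{pmatrix}1&1\\1&3\end{pmatrix}.$$

Its eigenvalues lie in $(0,1)$, and its eigenvectors are $-(1,1\pm\sqrt2)$. The cone generated by these two vectors is invariant, lies in the region, and contains $W$. The simultaneous method therefore converges linearly from every point of $W$.

At a point of $W$, the distances to the three sets are $0$, $|\zeta|$ and $(|\xi|+|\zeta|)/\sqrt2$, and the last is the largest. Algorithm 1 thus moves to $\frac12(\xi-\zeta)(1,-1)$. This point lies in $\{\xi>0,\ \xi+\zeta\ge0\}$, a set that is invariant under all three projections. From then on the method alternates between $C_2$ and $C_1$, never reaches 0, and has $v$ as a direction of approach. By Theorem 3.6, its error has exact order $k^{-1/2}$.

From every point of $W$, selection therefore needs of the order of $\varepsilon^{-2}$ iterations, while the simultaneous method needs $O(\log(1/\varepsilon))$. So Theorem 3.1 has no analogue for a fixed starting point.

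If $C_3$ is replaced by $\{\xi\ge0\}$, then still $\mathcal S=\{0\}$ and $\beta_*=2$, but Algorithm 1 terminates within two iterations whenever $\xi\le0$. Hence the density $1/2$ obtained from Theorem 3.8 is best possible.

### 4.2 Example 2

Let $d\ge1$. Following a construction of Sturm [21], we work with symmetric matrices indexed by $0,\dots,d$, with the Frobenius norm. Let $C_1$ be the positive semidefinite cone, and let

$$C_2=\{X\mid X_{00}=1,\quad X_{dd}=0,\quad X_{jj}=X_{0,j+1}\ (1\le j<d)\}.$$

The only solution is the matrix unit $E_{00}$. Facial reduction removes one row and column at a time, so the singularity degree is $d$.

For $X$ near $E_{00}$, put $\varepsilon=\varphi(X)$ and $Y=P_{C_1}(X)$. Then $Y$ satisfies the equations of $C_2$ up to $O(\varepsilon)$. Using $Y_{ij}^2\le Y_{ii}Y_{jj}$, downward induction gives $Y_{jj}=O(\varepsilon^{2^{j-d}})$ for $1\le j\le d$. Hence $\|X-E_{00}\|=O(\varepsilon^{2^{-d}})$, and so $\beta_*\le2^d$.

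Conversely, let $y=(1,\xi,\xi^2,\xi^4,\dots,\xi^{2^{d-1}})^T$. The matrix $yy^T$ lies in $C_1$ and violates only the equation $X_{dd}=0$. Thus

$$\varphi(yy^T)\le\xi^{2^d},\qquad yy^T-E_{00}=\xi(E_{01}+E_{10})+O(\xi^2).$$

It follows that $\beta_*=2^d$, and that $D_{\beta_*}$ contains both vectors $\pm(E_{01}+E_{10})/\sqrt2$.

By Theorem 3.8, alternating projections have an error of exact order

$$k^{-1/(2^{d+1}-2)}$$

from a set of starting points of density 1 at the solution. The same holds for every other method with fixed fairness data. The bound of Drusvyatskiy, Li and Wolkowicz [12] is therefore attained for every $d\ge1$.

## 5 Conclusion

In this paper, we have determined the order of convergence of every sublinear trajectory of a fair projection method on a consistent semi-algebraic MSFP. The slowdown near a solution is governed by a directional exponent of the problem, and this exponent is the same for all fair methods that approach from the same direction. Along a common limiting direction with exponent greater than 1, selection performs like the best simultaneous weights without having to know them. Our lower bounds rest on (2.2). They do not cover inertial steps or self-adaptive steps of unbounded length, and the exact rates of such methods remain to be found.
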